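# The Limits of Faster Logistic Regression via the Subsampled Randomized Hadamard Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Dhillon, Foster and Ungar speed up ridge regression with $p\gg n$ by compressing the features to about $n$ columns with a Subsampled Randomized Hadamard Transform (SRHT), and they suggest doing the same for logistic regression. We determine how many columns this takes, for a fixed design and squared Hellinger risk. For designs of rank $k\ge\log p$, $O(k\sqrt n)$ columns give a risk within a constant factor of the exact fit's, up to an additive $O(1/n)$. This holds whatever the conditioning, the coefficients and the penalty. Conversely, for large $k$ and $p$, every oblivious linear sketch of the features, followed by any estimator, needs $\Omega(k\sqrt n/\log k)$ columns for this guarantee. The logarithm disappears when $k^{1+\eta}\le n$ for a fixed $\eta>0$. At full rank the answer is therefore $n^{3/2}$, up to one logarithm.

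## 1 Introduction

When the number of features $p$ far exceeds the number of observations $n$, an $\ell_2$-penalized linear model is best fitted in the dual. The expensive step is then forming $\mathbf X\mathbf X^\top$, which takes $O(n^2p)$ operations. For ridge regression, [1] first reduces the features to $p_{subs}$ columns with an SRHT. It argues that $p_{subs}$ of the order of the rank $k$, up to a logarithm, keeps the risk close to that of the exact fit. Its closing sentence proposes logistic regression as the next application.

The algorithm carries over at once, because logistic regression also sees the design only through $\mathbf X\mathbf X^\top$. In this paper we show that a risk guarantee carries over too, but only with a polynomially larger sketch. Write $m=p_{subs}$, and let $R$ be the in-sample squared Hellinger risk of the exact fit.

First, once the sketch is a constant-factor subspace embedding with probability $1-\delta$, the sketched fit has risk at most
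$$3R+\left(\tfrac{k+1}{m}\right)^2+2\delta .$$
No norm, margin or condition number appears. The middle term falls to the parametric level $1/n$ when $m\approx k\sqrt n$.

Second, no other oblivious sketch and no other estimator reduces this number of columns by more than a factor $O(\log k)$, provided $k$ is large and $p\ge Ck\sqrt n$. The lower bound covers retuning the penalty, debiasing, and averaging over sketches with $m$ columns in total. At full rank, with $O(n\log n)$ columns, every estimator inflates the risk of some problem by $n^{1/3-o(1)}$.

The obstruction comes from observations whose labels are nearly certain. They act as inequality constraints, so the exact fit contains a projection onto a cone. Such a projection can add many tiny correlations between rows into one large effect, and a small sketch cannot estimate that effect. Our hard designs accordingly have rows of very different lengths.

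### 1.1 Related Work

[2] recovers the exact coefficients of a penalized classifier to small relative error from $O(k\log k)$ random projections and a further pass over the data. Our Lemma 2 adapts its comparison of two optimality conditions. [3] gives upper and lower bounds on the coefficient error of such methods, and [4] bounds the forward error of feature sketching for logistic regression. [5] bounds the excess logistic risk of a norm-constrained fit on hashed features. These guarantees are expressed through the size of a coefficient vector. We know of no earlier bound for sketched logistic regression in terms of the exact fit's risk alone, and of no lower bound on its risk inflation that covers all estimators.

For squared loss, [6] bounds the sketch size needed by a particular family of ridge algorithms. Like [6], we combine a constant-factor embedding with a second moment bound. [7] proves a lower bound for all estimators when the observations, rather than the features, are sketched. We do not use the risk bound of [1], whose proof relies on a monotonicity property of the bias that [8] has questioned.

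Our lower bound tests between two priors with matching moments. This method comes from the estimation of nonsmooth functionals [9, 10], and one of our two constructions uses the priors of [10]. Moment matching has also been used for sketching matrix norms [11]. The new step here is to make a logistic fit compute such a functional.

## 2 Logistic Regression via SRHT

We recall the exact fit, record two properties of the sketch, and state the algorithm. Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.1 Logistic Regression

Let $s(z)=1/(1+e^{-z})$ and $\ell(y,z)=\log(1+e^z)-yz$. A *problem* consists of a design $\mathbf X\in\mathbb R^{n\times p}$, a vector $\beta\in\mathbb R^p$ and a penalty $\lambda>0$. The labels $Y_i\in\{0,1\}$ are independent, with mean vector $Z=s(\mathbf X\beta)$. The exact fit is $\hat Y=s(\mathbf X\hat\beta)$, where
$$\hat\beta=\arg\min_b\ \frac1n\sum_i\ell\big(Y_i,(\mathbf Xb)_i\big)+\frac\lambda2\|b\|^2 .$$
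Its optimality condition is
$$n\lambda\hat\beta=\mathbf X^\top(Y-\hat Y).\tag{1}$$
Equivalently, with $\mathbf K=\mathbf X\mathbf X^\top$, we have $\hat Y=s(\mathbf K\hat\alpha)$ for
$$\hat\alpha\in\arg\min_\alpha\ \frac1n\sum_i\ell\big(Y_i,(\mathbf K\alpha)_i\big)+\frac\lambda2\alpha^\top\mathbf K\alpha.\tag{2}$$

### 2.2 Definition and Properties of SRHT

For $p$ a power of two, the SRHT is $\Theta=\sqrt{p/m}\,\mathbf{SHD}$. Here $\mathbf D$ is a diagonal matrix of independent random signs, $\mathbf H$ is the orthogonal Walsh-Hadamard matrix, and $\mathbf S$ keeps $m$ rows chosen uniformly without replacement. A *Gaussian sketch* has independent $N(0,1/m)$ entries and may have any number $m$ of rows.

**Lemma 1.** *Let $\mathbf V$ have at most $k$ orthonormal columns, let $\Theta$ be an SRHT or a Gaussian sketch, and put $\mathbf M=(\Theta\mathbf V)^\top\Theta\mathbf V$. Then for every $v$,*
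$$\mathbb E\|(\mathbf M-\mathbf I)v\|^2\le\frac{k+1}{m}\|v\|^2.$$
*Moreover, $\mathbf M\succeq\mathbf I/2$ with probability at least $1-\delta$ if*
$$m\ge C\big(k+\log\tfrac p\delta\big)\log\tfrac{2k}\delta\ \ \text{(SRHT)},\qquad m\ge C\big(k+\log\tfrac1\delta\big)\ \ \text{(Gaussian)}.\tag{3}$$

Both facts are standard, and the Supplementary Material gives the details.

### 2.3 The Algorithm

---

**SRHT-DLR (Dual Logistic Regression)**

Input: $\mathbf X$, $Y$, $\lambda$ and $m$. Output: fitted probabilities $\hat Y_H$.

- Form $\mathbf X_H=\mathbf X\Theta^\top$ and $\mathbf K_H=\mathbf X_H\mathbf X_H^\top$.
- Solve (2) with $\mathbf K_H$ in place of $\mathbf K$, obtaining $\alpha_H$.
- Return $\hat Y_H=s(\mathbf K_H\alpha_H)$.

---

**Remark 1.** *As in [1], the first step costs $O(np\log m+n^2m)$ operations. The remaining steps involve only an $n\times n$ matrix.*

## 3 Theory

We first bound the risk of SRHT-DLR by that of the exact fit. We then state the lower bound, which is proved in Section 4.

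### 3.1 Risk Function for Logistic Regression

Binary labels have unequal variances, so we measure squared error on the variance-stabilized scale. The Hellinger distance $h$ is the metric on $[0,1]$ given by
$$h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .$$
It satisfies $(u-v)^2\le h^2(u,v)\le2$. The risk of a prediction $\tilde Y\in[0,1]^n$ is
$$\mathcal R(\tilde Y)=\frac1n\,\mathbb E\sum_i h^2(\tilde Y_i,Z_i),$$
with the expectation over the labels and the sketch. Write $R=\mathcal R(\hat Y)$ and $R_H=\mathcal R(\hat Y_H)$.

**Lemma 2.** *Let $\mathbf V$ be an orthonormal basis of the row space of $\mathbf X$. If $\mathbf M\succeq\mathbf I/2$, then*
$$\frac1n\sum_ih^2(\hat Y_{H,i},\hat Y_i)\le\frac\lambda8\big\|(\mathbf M-\mathbf I)\mathbf V^\top\hat\beta\big\|^2.$$

*Proof.* Put $\mathbf F=\mathbf{XV}$, $v=\mathbf V^\top\hat\beta$ and $w=\mathbf F^\top(\hat Y_H-\hat Y)$. Applying (1) to both designs shows that the two vectors of fitted logits are $\hat z=\mathbf Fv$ and $z_H=\mathbf{FM}(v-w/(n\lambda))$. Hence
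$$\langle\hat Y_H-\hat Y,\ z_H-\hat z\rangle=w^\top(\mathbf M-\mathbf I)v-\frac{w^\top\mathbf Mw}{n\lambda}\le\frac{n\lambda}2\|(\mathbf M-\mathbf I)v\|^2 .$$
Cauchy-Schwarz applied to $\int_b^a x^{-1/2}dx$ gives $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. Using this for the probabilities of both labels, the left side is at least $4\sum_ih^2(\hat Y_{H,i},\hat Y_i)$. $\square$

The next lemma removes the dependence on $\|\hat\beta\|$.

**Lemma 3.** *For every problem, $\lambda\,\mathbb E\|\hat\beta\|^2\le4\sqrt{2R}$.*

*Proof.* Write $u[y]=u^y(1-u)^{1-y}$ and $\mathrm{Ent}(u)=-u\log u-(1-u)\log(1-u)$. Define
$$\phi(y,u)=(y-u)\log\frac u{1-u}=\log u[y]+\mathrm{Ent}(u).$$
By (1), $n\lambda\|\hat\beta\|^2=\sum_i\phi(Y_i,\hat Y_i)$. Also $\mathbb E\,\phi(Y_i,Z_i)=0$.

Let $h_i=h(\hat Y_i,Z_i)$. Since $\log x\le2(\sqrt x-1)$, and $x\mapsto x^2\log x^2$ is 2-Lipschitz on $[0,1]$,
$$\phi(Y_i,\hat Y_i)-\phi(Y_i,Z_i)\le\frac{2h_i}{\sqrt{Z_i[Y_i]}}+2\sqrt2\,h_i .$$
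We have $\mathbb E\big(1/Z_i[Y_i]\big)=2$, so Cauchy-Schwarz gives $\mathbb E\,\phi(Y_i,\hat Y_i)\le4\sqrt{2\,\mathbb Eh_i^2}$. Average over $i$ and use the concavity of the square root. $\square$

### 3.2 Risk Inflation Bound

**Theorem 1.** *Let $\mathbf X$ have rank at most $k$, and let $\Theta$ be an SRHT or a Gaussian sketch satisfying (3). Put $\Delta=\sqrt{(k+1)/m}$. For every $\beta$ and $\lambda$,*
$$R_H\le\big(\sqrt R+\Delta R^{1/4}\big)^2+2\delta\le3R+\Delta^4+2\delta.$$

*Proof.* The sketch is independent of $\hat\beta$. By Lemmas 1 to 3,
$$\mathbb E\Big[\mathbf 1\{\mathbf M\succeq\mathbf I/2\}\,\frac1n\sum_ih^2(\hat Y_{H,i},\hat Y_i)\Big]\le\frac{\Delta^2}8\,\lambda\,\mathbb E\|\hat\beta\|^2\le\Delta^2\sqrt R .$$
Use Minkowski's inequality on this event and $h^2\le2$ on its complement to get the first bound. The second follows from $(a+b)^2\le2a^2+2b^2$ and $2\Delta^2\sqrt R\le R+\Delta^4$. $\square$

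In particular, if $m\ge(k+1)/\sqrt r$ and (3) holds with $\delta=r$, then $R_H\le3(R+r)$ for every problem of rank at most $k$.

### 3.3 Lower Bound

A *sketched estimator with $m$ columns* draws $\Theta\in\mathbb R^{m\times p}$ from any distribution, independently of the data. It then returns any function of $(\Theta,\mathbf X\Theta^\top,Y,\lambda)$, possibly randomized. Its computation is unrestricted.

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $k\le n$, $A\ge1$ and $r\ge1/n$ satisfy*
$$Anr\le ck,\qquad A^{3/2}\sqrt r\,\log^2(1/r)\le c,\qquad p\ge\frac k{c\sqrt r}.\tag{4}$$

*(a) If $m\le\dfrac{ck}{A^{3/2}\sqrt r\,\log k}$, then for every sketched estimator $\tilde Y$ with $m$ columns there is a problem of rank at most $k$ on which*
$$\mathcal R(\tilde Y)\ \ge\ \frac1n\mathbb E\|\tilde Y-Z\|^2\ >\ A\,(R+r).$$

*(b) If $k^{1+\eta}\le n$ for some $\eta>0$, the same conclusion holds for $m\le\dfrac{ck}{A^{3/2}\sqrt r}$. In this case $c$, here and in (4), depends on $\eta$.*

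**Remark 2.** *Fix $A\ge3$ and take $r=1/n$, with $k$ large and $p$ at least a large multiple of $k\sqrt n$. The least $m$ that guarantees risk at most $A(R+1/n)$ is $\Theta(k\sqrt n)$ when $k^{1+\eta}\le n$ for a fixed $\eta$. For all $k\le n$ it is $O(k\sqrt n)$ and $\Omega(k\sqrt n/\log k)$. A Gaussian sketch attains the upper bound, and so does the SRHT when $\log p\le k$. At full rank, SRHT-DLR then forms its kernel in $O(np\log n+n^{7/2})$ operations.*

**Remark 3.** *Take $k=n$, $r=1/n$, $p\ge n^{3/2}/c$ and $m=O(n\log n)$. Then (a) applies with $A$ of order $n^{1/3}/\log^{4/3}n$. The sketch size proposed for ridge regression thus costs a polynomial factor in logistic risk.*

**Comparison with Ridge Regression.** Lemma 3 has no counterpart for squared loss. For noiseless ridge regression with $n=p=1$ and $\mathbf X=1$, the ratio of $\lambda\hat\beta^2$ to the square root of the risk is $|\beta|/(1+\lambda)$, which is unbounded. Also, [1] measures risk by plain squared error. Theorem 2 holds for that risk too, since it is at most the Hellinger risk. Theorem 1 is claimed only for the Hellinger risk.

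## 4 Hard Designs

This section proves Theorem 2. We construct a random problem on which the exact fit has average risk $O(r)$ and every sketched estimator does much worse.

### 4.1 Cones Whose Projections Are Hard to Estimate

For a matrix $\mathbf B\in\mathbb R^{q\times(d+1)}$, let $\Pi$ be the Euclidean projection onto the cone $\mathcal C=\{u:\mathbf Bu\ge0\}$. For $\vartheta\in\mathbb R^d$, let $t(\vartheta)$ be the last coordinate of $\Pi(\vartheta,0)$.

**Lemma 4.** *For every large enough $d$ there are $\mathbf B$, a number $g>0$, and finitely supported laws $\pi_0,\pi_1$ on $\mathbb R^d$ such that:*

1. *$u_{d+1}\ge0$ is one of the inequalities, and some $u^\circ$ with $u^\circ_{d+1}=1$ satisfies all of them strictly.*
2. *$\pi_0(t\le g)\ge7/8$ and $\pi_1(t\ge2g)\ge7/8$.*
3. *The total variation distance between $\pi_0*N(0,\mathbf I)$ and $\pi_1*N(0,\mathbf I)$ is at most $1/4$.*
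4. *$\|\vartheta\|\le Cg\log d$ on both supports.*

*One can arrange (a) $q\le d+1$ and $g^2\ge d/(C\log d)$. Given $\eta>0$ and $d\ge d_\eta$, one can instead arrange (b) $q\le d^{1+\eta}$ and $g^2\ge c_\eta d$, with $c_\eta>0$.*

The proof is in the Supplementary Material. Each part of Theorem 2 uses the corresponding cone.

### 4.2 The Design

Let $\kappa=\kappa_0/\sqrt A$, where the absolute constant $\kappa_0\le1/2$ is chosen at the end of the proof. The constant $c$ is then taken small enough in terms of $\kappa_0$. Set
$$\lambda=\frac1n,\qquad\Lambda^2=n\sqrt r,\qquad J=\Big\lceil\frac{nr}{\kappa^2}\Big\rceil\le\frac{2nr}{\kappa^2},\qquad d=\Big\lfloor\frac k{8J}\Big\rfloor .$$
By (4), $r\le c$ and $d$ is large enough for Lemma 4. Also
$$\frac{\kappa^2k}{32nr}\le d\le\min(k,1/r).\tag{5}$$
Draw $\vartheta_1,\dots,\vartheta_J$ independently from $(\pi_0+\pi_1)/2$, and put $\theta_j=(\vartheta_j,0)/(g\sqrt\kappa\,\Lambda)$. Property 4, (4) and (5) give
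$$\sum_j\|\theta_j\|^2\le C\kappa^{-3}\sqrt r\log^2(1/r)\le\frac12,\qquad J\kappa\le\frac{\Lambda^2}2.\tag{6}$$

We define a base design $\mathbf X_0$ with $k_0=1+J(d+1)\le k$ columns by listing its logits. Write a coefficient vector as $(b_0,w_1,\dots,w_J)$ with $w_j\in\mathbb R^{d+1}$, and let $u_j=w_j+b_0\theta_j$. There are three kinds of rows:

- For each block $j$, there are $q$ *constraint rows*, with logits $\tau\mathbf Bu_j$ for a large number $\tau$.
- For each block $j$, there is one *probe row*, with logit $\sqrt\kappa\,u_{j,d+1}$.
- The remaining $n_0=n-J(q+1)$ *anchor rows* have logit $b_0/\Lambda$.

Since $Jd\le k/8$, we have $n_0\ge n/2$ in both cases (a) and (b).

The true coefficient vector $\beta_0$ is defined by
$$b_0=\Lambda,\qquad u_j=z_j\kappa^{-1/2}u^\circ,\qquad\text{where }z_j=t(\vartheta_j)/g+\kappa>0 .$$
So the true anchor logit is 1, the true logit of probe $j$ is $z_j$, and the true constraint logits tend to $+\infty$ with $\tau$.

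Finally, let $\mathbf G\in\mathbb R^{k_0\times p}$ have independent $N(0,1/p)$ entries, and set $\mathbf X=\mathbf X_0\mathbf G$ and $\beta=\mathbf G^+\beta_0$. Almost surely $\mathbf X\beta=\mathbf X_0\beta_0$, so the law of the labels does not depend on $\mathbf G$.

### 4.3 Risk of the Exact Fit

**Lemma 5.** *For large enough $\tau$ and all values of $\vartheta_1,\dots,\vartheta_J$, we have $\mathbb E_{\mathbf G}R\le C_1r$. The constant $C_1$ is absolute and does not depend on $\kappa_0$.*

*Proof.* We first bound the risk $R_0$ of the exact fit on $\mathbf X_0$.

*The limit $\tau\to\infty$.* With probability tending to one, all constraint labels equal 1. Assume they do, and fix the anchor labels $Y_i$ and the probe labels $Y'_j$, whose law does not depend on $\tau$. The fit minimizes the sum of the constraint losses $\log(1+e^{-\tau(\mathbf Bu_j)_i})$ and
$$\Phi=\sum_{\text{anchors}}\ell(Y_i,b_0/\Lambda)+\frac{b_0^2}2+\sum_j\Big[\frac12\|u_j-b_0\theta_j\|^2+\ell(Y_j',\sqrt\kappa\,u_{j,d+1})\Big].$$
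Let $\Phi^*$ be the minimum of the strongly convex function $\Phi$ subject to $u_j\in\mathcal C$ for all $j$. Strictly feasible points are dense in $\mathcal C$, so the optimal values have limit superior at most $\Phi^*$. The minimizers are therefore bounded, and each limit point is feasible with $\Phi\le\Phi^*$.

It follows that the minimizers converge to the constrained minimizer and that the constraint losses tend to zero. On the constraint rows both the fitted and the true probabilities tend to 1. It remains to study the constrained minimizer on the other rows.

*The anchor rows.* Optimality in $u_j$ says that $u_j=\Pi(b_0\theta_j+\varphi_je_{d+1})$, where $-\varphi_j$ is the derivative of the probe loss and $|\varphi_j|\le\sqrt\kappa$. Since $\Pi$ is 1-Lipschitz and $0\in\mathcal C$,
$$\|u_j-\Pi(b_0\theta_j)\|\le\sqrt\kappa,\qquad\|u_j-b_0\theta_j\|\le|b_0|\,\|\theta_j\|+\sqrt\kappa.\tag{7}$$
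With (6), this gives $\big|\sum_j\langle\theta_j,u_j-b_0\theta_j\rangle\big|\le(|b_0|+\Lambda)/2$. Let $a=b_0/\Lambda$ be the fitted anchor logit and $\bar Y$ the mean anchor label. Optimality in $b_0$ now reads
$$\bar Y-s(a)=\frac{\Lambda^2}{n_0}(a+\rho),\qquad|\rho|\le\frac{|a|+1}2,\qquad\frac{\Lambda^2}{n_0}\le2\sqrt r.\tag{8}$$

Let $\mathcal E$ be the event $|\bar Y-s(1)|\le0.05$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le100/n_0\le200r$. On $\mathcal E$ we must have $|a|<2$, since otherwise the two sides of the equation in (8) have opposite signs. Therefore
$$|s(a)-s(1)|\le|\bar Y-s(1)|+8\sqrt r\le0.1,$$
which forces $a\in[1/2,2]$. On this interval $s'\ge0.1$, so
$$\mathbb E\big[(a-1)^2\mathbf 1_{\mathcal E}\big]\le200\Big(\frac1{4n_0}+64r\Big)\le Cr.$$

*The probe rows.* On $\mathcal E$ we have $b_0>0$. By (7) and the positive homogeneity of $\Pi$, the fitted logit of probe $j$ is within $\kappa$ of $a\,t(\vartheta_j)/g$, and hence within $3\kappa$ of $az_j$.

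The curve $z\mapsto(\sqrt{s(z)},\sqrt{1-s(z)})$ has speed $\frac12\sqrt{s'(z)}\le\min(\frac14,\frac12e^{-|z|/2})$. So for $z>0$ and $a\ge1/2$,
$$h\big(s(az),s(z)\big)\le\tfrac12|a-1|\,ze^{-z/4}\le|a-1| .$$
Thus on $\mathcal E$ each anchor row has $h\le|a-1|$, and each probe row has $h\le|a-1|+\kappa$. Summing over rows,
$$\lim_{\tau\to\infty}R_0\le2\,\mathbb E\big[(a-1)^2\mathbf 1_{\mathcal E}\big]+\frac{2J\kappa^2}n+2\,\mathbb P(\mathcal E^c)\le Cr .$$
The $\vartheta_j$ take finitely many values, so $R_0\le Cr$ for all of them once $\tau$ is large.

*From $\mathbf X_0$ to $\mathbf X$.* The exact fit on $\mathbf X_0\mathbf G$ is the sketched fit on $\mathbf X_0$ for the Gaussian sketch $\mathbf G^\top$, which has $p$ rows. By (4), Theorem 1 applies with $\delta=r$. It gives $\mathbb E_{\mathbf G}R\le3R_0+((k+1)/p)^2+2r\le C_1r$. $\square$

Fix $\tau$ large enough for Lemma 5, and so that all constraint labels equal 1 with probability at least $1/2$, whatever the $\vartheta_j$.

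### 4.4 Risk of Any Sketched Estimator

*Proof of Theorem 2.* Condition on $\Theta$ and on the estimator's own randomness. Since $m\le p$, there is a $p\times m$ matrix $\mathbf Q$ with orthonormal columns whose span contains the rows of $\Theta$. Then $\mathbf X\Theta^\top$ is a function of $\mathbf X_0\mathbf G'$, where $\mathbf G'=\sqrt p\,\mathbf{GQ}$ is a standard Gaussian $k_0\times m$ matrix.

Let $\gamma^\top$ be the row of $\mathbf G'$ belonging to $b_0$, and $\mathbf G'_j$ the rows belonging to $w_j$. By the definition of $\mathbf X_0$, the sketched data are a function of $\gamma$ and the matrices
$$\mathbf U_j=\mathbf G'_j+\theta_j\gamma^\top,\qquad j=1,\dots,J.$$
Given $\gamma$, the first $d$ coordinates of $\mathbf U_j\gamma/\|\gamma\|$ are a sufficient statistic of $\mathbf U_j$ for $\vartheta_j$. Their law is
$$N(\omega\vartheta_j,\mathbf I),\qquad\omega=\frac{\|\gamma\|}{g\sqrt\kappa\,\Lambda}.$$

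By (5) and Lemma 4, $g^2\kappa\Lambda^2$ is at least $\kappa^3k/(C\sqrt r\log k)$ in case (a) and at least $c_\eta\kappa^3k/(32\sqrt r)$ in case (b). In both cases the hypothesis on $m$ gives $\mathbb E\,\omega^2\le1/2$, so $\omega\le1$ with probability at least $1/2$.

When $\omega\le1$, the statistic can be simulated from $N(\vartheta_j,\mathbf I)$ by scaling and adding noise. Property 3 then shows that the laws of $\mathbf U_j$ under $\pi_0$ and $\pi_1$ are within $1/4$ in total variation.

Fix $j$ and such a $\gamma$. Condition also on the anchor labels and on everything in the other blocks, all of which are independent of block $j$. Let $\psi(\mathbf U_j)$ be the prediction at probe $j$ when all labels of block $j$ equal 1. Given $(\vartheta_j,\mathbf U_j)$, these labels occur with probability at least $1/4$, because $z_j>0$. The expected squared error at probe $j$ is therefore at least
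$$\tfrac14\,\mathbb E\big(\psi(\mathbf U_j)-s(z_j)\big)^2.$$

By property 2, $z_j\le3/2$ with probability at least $7/8$ under $\pi_0$, and $z_j\ge2$ with probability at least $7/8$ under $\pi_1$. Comparing $\psi$ with the midpoint of $s(3/2)$ and $s(2)$ is a test between the two priors, so its error probabilities sum to at least $3/4$. Since $s(2)-s(3/2)>0.06$,
$$\mathbb P\big(|\psi(\mathbf U_j)-s(z_j)|\ge0.03\big)\ge\tfrac12\big(\tfrac34-\tfrac18-\tfrac18\big)=\tfrac14 .$$

Removing the conditioning, each probe has expected squared error at least $c_2=0.03^2/32$. Averaged over the random problem,
$$\frac1n\mathbb E\|\tilde Y-Z\|^2\ge\frac{c_2J}n\ge\frac{c_2Ar}{\kappa_0^2}.$$
By Lemma 5, the average of $A(R+r)$ is at most $A(C_1+1)r$. Choose $\kappa_0^2=c_2/(2C_1+2)$. The first average then exceeds the second, so some problem satisfies the stated inequality. $\square$

## 5 Conclusion

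Feature sketching extends from ridge to logistic regression with a Hellinger risk bound that needs no assumption on conditioning or signal strength. Matching the exact fit up to a constant factor and an additive $O(1/n)$ takes about $k\sqrt n$ columns in the worst case, and the direct SRHT algorithm is optimal among sketched estimators up to at most a logarithm. Whether that logarithm can be saved at full rank remains open. The lower bound does not cover methods that return to $\mathbf X$ after sketching, or problems whose label probabilities stay away from 0 and 1.

# Supplementary Material

## 1 Properties of SRHT

*Proof of Lemma 1.* We may assume $\mathbf V$ has exactly $k$ columns. Write $\mathbf M=\frac1m\sum_ju_ju_j^\top$. Each $u_j$ has the law of $\mathbf V^\top\epsilon$, where $\epsilon$ is a vector of independent signs or standard Gaussians. In both cases, expanding fourth moments gives
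$$\mathbb E\|u_ju_j^\top v\|^2=\mathbb E\big[(\epsilon^\top\mathbf{VV}^\top\epsilon)(\epsilon^\top\mathbf Vv)^2\big]\le(k+2)\|v\|^2 .$$
For a Gaussian sketch the vectors $u_ju_j^\top v$ are independent with mean $v$. For the SRHT, given $\mathbf D$, they are sampled without replacement from a population with mean $v$, and this has no more variance than sampling with replacement. The first claim follows.

For the second claim, Lemma 3.3 of [12] says that with probability at least $1-\delta/2$, every row of $\sqrt p\,\mathbf{HDV}$ has squared norm at most $\mu=(\sqrt k+\sqrt{8\log(2p/\delta)})^2$. Given this, the lower tail bound in Lemma 3.4 of [12] shows that $\mathbf M\succeq\mathbf I/2$ fails with probability at most $ke^{-m/(8\mu)}$. For a Gaussian sketch, $\sigma_{\min}(\Theta\mathbf V)\ge1-\sqrt{k/m}-x$ fails with probability at most $e^{-mx^2/2}$ [13]. $\square$

## 2 Construction of the Cones

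Write points of $\mathbb R^{d+1}$ as $(x,\zeta)$. Any coordinates of $x$ not used below are unconstrained and vanish under both priors.

*Proof of Lemma 4(a).* We use Lemma 1 of [10]. For every even $L$, it gives laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$, with
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0=2\delta_L .$$
Here $\delta_L$ is the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $L$, and $L\delta_L$ tends to Bernstein's constant $0.280\ldots$. The means of $x_+=(|x|+x)/2$ therefore differ by $\delta_L$. By Carathéodory's theorem we may take both laws finitely supported.

Let $N=\lfloor d/2\rfloor$, let $L$ be the least even integer at least $\log_2(4d)$, and let $S^2=L/(4e)$. Under $\pi_1$, the vector $\vartheta/S$ has law $\nu_1^N\otimes\nu_0^N$. Under $\pi_0$ it has law $\nu_0^N\otimes\nu_1^N$. The cone is
$$\zeta\ge0,\qquad x_i\le\zeta/\sqrt N\quad(i\le N),\qquad x_i\le-\zeta/\sqrt N\quad(N<i\le2N).$$
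Property 1 holds with $\zeta=1$ and $x_i=-2$.

Minimizing over $x$ first shows that $t(\vartheta)$ minimizes, over $\zeta\ge0$, the convex function
$$\frac{\zeta^2}2+\frac12\sum_{i\le N}\Big(\vartheta_i-\frac\zeta{\sqrt N}\Big)_+^2+\frac12\sum_{N<i\le2N}\Big(\vartheta_i+\frac\zeta{\sqrt N}\Big)_+^2 .$$
Its derivative is 3-Lipschitz and equals $-T$ at zero, where
$$T=\frac1{\sqrt N}\Big(\sum_{i\le N}(\vartheta_i)_+-\sum_{N<i\le2N}(\vartheta_i)_+\Big).$$
So $t=0$ if $T\le0$, and $t\ge T/3$ otherwise.

Put $g=S\sqrt N\delta_L/12$. Then $T$ has mean $12g$ under $\pi_1$, mean $-12g$ under $\pi_0$, and variance at most $S^2$. It is within $6g$ of its mean except with probability $4/(N\delta_L^2)$, which is at most $1/8$ for large $d$. This proves property 2. Property 4 and the bound $g^2\ge d/(C\log d)$ follow from $\|\vartheta\|\le S\sqrt d$ and $\delta_L\ge1/(CL)$.

For property 3, the density of $N(y,1)$ relative to $N(0,1)$ is $\sum_ly^l\mathrm{He}_l/l!$, where the Hermite polynomials $\mathrm{He}_l$ are orthogonal with squared norms $l!$. In each coordinate, the total variation distance between the two mixtures is thus at most
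$$\frac12\Big(\sum_{l>L}\frac{4S^{2l}}{l!}\Big)^{1/2}\le\Big(\sum_{l>L}4^{-l}\Big)^{1/2}\le2^{-L}\le\frac1{4d}.$$
Summing over coordinates finishes the proof. $\square$

*Proof of Lemma 4(b).* Let $b=\lceil\eta\log_2d\rceil$ and $N=\lfloor d/b\rfloor$. By the Gilbert-Varshamov bound, for large $b$ there is a binary linear code of length $b$ and dimension at most $\lceil b/50\rceil$ whose dual has minimum weight at least $a_0b$, with $a_0>0$ absolute. Write the code multiplicatively as $\mathcal V_1\subset\{\pm1\}^b$.

Since $2^{\lceil b/50\rceil}e^{-b/32}<1$, Hoeffding's inequality and a union bound give a sign vector $w$ with $\langle w,v\rangle\le b/4$ for all $v\in\mathcal V_1$. Let $\mathcal V_0$ be the coset of $\mathcal V_1$ containing $w$. Then $\langle v',v\rangle\le b/4$ for all $v'\in\mathcal V_0$ and $v\in\mathcal V_1$.

Define $\sigma<1/2$ by $2(2\sigma)^{a_0}=2^{-1/\eta}$. Split $x$ and $\vartheta$ into $N$ pieces $x^{(i)},\vartheta^{(i)}\in\mathbb R^b$. The pieces of $\vartheta$ are independent, uniform on $\sigma\mathcal V_0$ under $\pi_0$ and on $\sigma\mathcal V_1$ under $\pi_1$. The cone is
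$$\zeta\ge0,\qquad\langle v,x^{(i)}\rangle\le\zeta\sqrt{b/N}\quad(v\in\mathcal V_1,\ i\le N).$$
It has at most $N2^b+1\le d^{1+\eta}$ inequalities, and $(0,1)$ satisfies them strictly. Put $g=\sigma\sqrt{Nb}/4$. Then $g^2\ge\sigma^2d/32$ and $\|\vartheta\|=4g$, which gives property 4.

Under $\pi_0$, the point $(\vartheta,g)$ lies in the cone. So the projection moves $(\vartheta,0)$ by at most $g$, and $t\le g$.

Under $\pi_1$, fix $\zeta\ge0$. The feasible set for $x^{(i)}$ contains the ball of radius $\zeta/\sqrt N$ about the origin. It also lies in the half-space tangent to that ball in the direction of $\vartheta^{(i)}$. Its distance from $\vartheta^{(i)}$ is therefore $(\sigma\sqrt b-\zeta/\sqrt N)_+$. Hence $t$ minimizes $\zeta^2+(4g-\zeta)_+^2$, and $t=2g$. This proves property 2.

For property 3, let $P$ be the law of $\sigma v+N(0,\mathbf I_b)$ with $v$ uniform on $\{\pm1\}^b$. It is a product measure. For fixed $v$, the density of $N(\sigma v,\mathbf I_b)$ relative to $P$ is $\prod_l(1+v_l\tanh\sigma y_l)$.

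Expand this product and average over $\mathcal V_0$ or $\mathcal V_1$. Only the terms indexed by dual codewords survive, each with coefficient $\pm1$, and the constant terms agree. Since $\mathbb E_P|\tanh\sigma y_l|\le2\sigma$, the two mixtures on one piece are at total variation distance at most
$$2^b(2\sigma)^{a_0b}=2^{-b/\eta}\le1/d .$$
Summing over the $N$ pieces gives at most $1/b\le1/4$. $\square$
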